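# Optimal Parameter-Free Gradient Methods for Arbitrary Families of Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gradient methods replace one learning rate by a whole preconditioner, and their parameter-free versions aim to find it without tuning. We determine the cost of this task, in gradient queries, for an arbitrary family of $N$ preconditioners. For stochastic convex optimization, our algorithm MedianSGD reaches accuracy $\varepsilon$ with $O((GD/\varepsilon)^2\log N)$ queries, up to a doubly logarithmic term for the unknown scales. Here $G^2$ bounds the second moment of the gradients and $D$ is the radius of the initial sublevel set, both measured with the best preconditioner. Neither is known to the algorithm, and nothing is assumed about the other preconditioners. For large $N$, the factor $\log N$ is optimal among all randomized algorithms. If $D$ is replaced by the distance to a minimizer, $\Omega(N)$ queries are necessary. For smooth strongly convex objectives, a second algorithm, MedianAGD, attains the accelerated rate of the best preconditioner with only an additive overhead. All bounds are independent of the dimension.

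## 1 Introduction

AdaGrad (Duchi et al., 2011), Adam (Kingma and Ba, 2015) and their layer-wise and matrix-valued relatives multiply the gradient by a positive definite matrix before taking a step. A good matrix can shorten training enormously. However, the number of plausible choices grows exponentially with the number of learning rates, so trying them one by one is hopeless.

Parameter-free optimization has largely solved this problem for a single learning rate (Carmon and Hinder, 2022; Ivgi et al., 2023; Defazio and Mishchenko, 2023). Tao et al. (2024) carried the distance-over-gradients rule to entry-wise rates in AdaGrad++ and Adam++. Their bounds involve the radius of the trajectory, which is assumed to stay small. Online model selection (Foster et al., 2017; Cutkosky, 2019) can combine many geometries, provided that a valid gradient bound is supplied for *every* one of them. Table 1 summarizes these results.

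**Table 1.** Ways to avoid tuning in stochastic convex optimization.

| Method | Family | Requirement | Factor in the query count |
|---|---|---|---|
| Grid search | arbitrary | a way to compare runs | at least $N$ |
| Carmon and Hinder (2022) | one matrix | a gradient bound | polylog of the log-range |
| AdaGrad++, Adam++ | diagonal | trajectory stays bounded | depends on the trajectory |
| Online model selection | arbitrary | a gradient bound for each member | logarithmic |
| This work | arbitrary | bounded sublevel set | $\log N$ plus a log-log term |

The general question has remained open: *how many gradients does it take to match the best of $N$ preconditioners, if we do not know the constants of any of them?* Our contributions are as follows.

- **An upper bound for every family.** MedianSGD matches tuned preconditioned SGD up to a factor $\log N$ in the number of queries (Theorem 3.3). The family need not be convex, its members need not commute, and they may be arbitrarily far apart. The noise needs only a second moment.
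- **Acceleration at an additive cost.** If some member gives condition number $\kappa$, MedianAGD needs $O(\sqrt\kappa\log(1/\varepsilon))$ queries plus an overhead of about $\sqrt\kappa\log\kappa\log N$ (Theorem 4.1).
- **Lower bounds.** The factor $\log N$ in Theorem 3.3 is necessary for large $N$, even with exact gradients (Theorem 5.1). Without the sublevel-set radius, the cost is at least linear in $N$ (Theorem 5.2).

These results concern oracle complexity. The arithmetic between queries involves every member of the family.

**Notation.** For $P\succ0$, let $\|x\|_P=(x^\top Px)^{1/2}$, and let $\|\cdot\|$ be the Euclidean norm. The initial point is $0$, a minimizer is $x^*$, and $f^*=f(x^*)$. Given nonnegative weights $w_\theta$ on a finite set, $\mathbb E_\theta$ and $\Pr_\theta$ refer to the normalized weights. Logarithms are natural, and $C$ denotes a universal constant.

## 2 Existing methods and a preview of the new ones

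We minimize a convex $f:\mathbb R^d\to\mathbb R$ using an oracle $\mathcal G$ with $\nabla f(x):=\mathbb E\,\mathcal G(x)\in\partial f(x)$. Each call uses fresh randomness. Preconditioned SGD iterates
$$x_{t+1}=x_t-\eta P^{-1}\mathcal G(x_t).$$
If $\mathbb E\|\mathcal G(x)\|_{P^{-1}}^2\le G^2$ and $\|x^*\|_P\le D$, then a tuned $\eta$ and iterate averaging give expected error $\varepsilon$ after $(GD/\varepsilon)^2$ queries. We want this guarantee for the best $P$ in a given family $\mathcal P$ of size $N$.

Online model selection runs one copy of the method for each $P$, queries a linear combination of their iterates, and shares the gradient. A copy whose gradient bound is wrong can drag the shared point arbitrarily far. Discarding such copies one at a time may take $N$ queries.

**Preview of the new methods.** We make each query count against a constant fraction of the candidates.

1. A determinant minimization gives a *median metric*. Every point or gradient that is long in this metric is also long for a constant fraction of the candidates.
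2. A second variational problem shrinks the candidates' proposals until their second-moment matrix is bounded in the median metric.
3. If little shrinking is needed, the proposals can be averaged safely. Otherwise, a constant fraction of them point in a common direction, and we query far out in that direction. Many candidates then predict a large objective value, and the gradient tests this prediction.

## 3 MedianSGD: a parameter-free version of preconditioned SGD

### 3.1 Algorithm

Fix a crude range $\rho\ge4$ and let $\Gamma$ be the set of powers of two in $[1/\rho,6\rho]$. A *candidate* is a triple $\theta=(P,G',D')\in\mathcal P\times\Gamma^2$, so there are $n=N|\Gamma|^2$ candidates. Set
$$Q_\theta=G'^2P,\qquad |x|_\theta=\|x\|_{Q_\theta},\qquad |g|_{\theta*}=\|g\|_{Q_\theta^{-1}},\qquad \gamma_\theta=G'D'.$$
Let $\Pi_\theta$ be the projection onto $\{|v|_\theta\le\gamma_\theta\}$ in the norm $|\cdot|_\theta$. The next lemma, proved in Appendix B, supplies the query point.

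**Lemma 3.1 (balanced query).** Let $C_0=3\cdot10^9$. For any positive weights $w_\theta$ and any points $v_\theta$, there are a point $x$ and numbers $0\le p_\theta\le q_\theta$ such that, with
$$b_\theta=q_\theta x-p_\theta v_\theta,\qquad \beta_\theta=q_\theta\max\{\gamma_\theta,|x|_\theta\},$$
the following hold.

(a) $q_\theta(\gamma_\theta+|x|_\theta)\le1$, and $p_\theta=q_\theta$ unless $|x|_\theta>\gamma_\theta$.

(b) $\mathbb E_\theta\,\beta_\theta\ge1/40$.

(c) For every $g\in\mathbb R^d$,
$$\mathbb E_\theta\big[\langle g,b_\theta\rangle\,\mathbf 1\{|g|_{\theta*}\le1\}\big]\le C_0\,\mathbb E_\theta\min\{1,|g|_{\theta*}^2\}.$$

One can read $b_\theta$ as a bet on the next gradient, and $\beta_\theta$ as its stake. By (b), the average stake is large. By (c), no gradient is profitable on average once candidates are charged for its size.

**Algorithm 1 (MedianSGD).** Input: $\mathcal P$, $T$, $\delta$, $\rho$.

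1. Set $k=\lceil160\log(3/\delta)\rceil$, $J=\lceil8\log(3k/\delta)\rceil$, $h=\log n+kJ$, $\eta=\sqrt{h/T}$ and $K=3000C_0$. If $K\eta>1$, return $0$. Otherwise initialize $w_\theta=1/n$ and $v_\theta=0$.
2. For $t=1,\dots,T$, obtain $x_t,p_\theta,q_\theta,b_\theta,\beta_\theta$ from Lemma 3.1 and query $g_t=\mathcal G(x_t)$. For every $\theta$, compute
$$\begin{aligned}
\xi_\theta&=\eta g_t\,\mathbf 1\{|\eta g_t|_{\theta*}\le1\},\qquad \omega_\theta=\min\{1,|\eta g_t|_{\theta*}^2\},\\
s_\theta&=\langle\xi_\theta,b_\theta\rangle-C_0\omega_\theta-K\eta^2\beta_\theta,\\
w_\theta&\leftarrow w_\theta\Big(1+\frac{s_\theta}{4C_0}\Big),\qquad
v_\theta\leftarrow\Pi_\theta\big(v_\theta-\gamma_\theta^2p_\theta Q_\theta^{-1}\xi_\theta\big).
\end{aligned}$$
3. Draw $k$ of the iterates independently and uniformly. For each drawn point $x$, take the median of $J$ averages, each of $\lfloor T/(kJ)\rfloor$ independent copies of $\langle\mathcal G(Ux),x\rangle$ with $U$ uniform on $[0,1]$. Return the point $\hat x$ with the smallest median.

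### 3.2 Convergence Guarantee

**Assumption 3.2.** For some $P\in\mathcal P$ and some $G,D\in[1/\rho,\rho]$,
$$\mathbb E\|\mathcal G(x)\|_{P^{-1}}^2\le G^2\ \text{ for all }x,\qquad \|x\|_P\le D\ \text{ whenever }f(x)\le f(0).$$

**Theorem 3.3.** Algorithm 1 makes at most $2T$ queries. Suppose that Assumption 3.2 holds, $\delta\in(0,1)$ and $0<\varepsilon\le f(0)-f^*$. If
$$T\ge C\,\frac{G^2D^2}{\varepsilon^2}\Big(\log N+\log\log\rho+\log^2\frac2\delta\Big),$$
then $f(\hat x)-f^*\le\varepsilon$ with probability at least $1-\delta$.

The algorithm receives none of $P,G,D,\varepsilon$, so the theorem applies to the triple $(P,G,D)$ with the smallest product $GD$. For fixed $\delta$, the error is
$$O\Big(GD\sqrt{(\log N+\log\log\rho)/T}\Big)$$
as soon as this bound falls below the initial gap. It contains no quantity that depends on the trajectory.

Adapting to both an unknown gradient bound and an unknown distance is known to have a polynomial price (Carmon and Hinder, 2024; Attia and Koren, 2024; Khaled and Jin, 2024). There is no conflict: Theorem 3.3 uses the sublevel-set radius and makes no claim at accuracies above the initial gap.

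Infinite families are handled by rounding. If $P\preceq P'\preceq4P$ and $(P,G,D)$ satisfies the two inequalities of Assumption 3.2, then so does $(P',G,2D)$. For example, tuning $m$ layer-wise learning rates in $[1/\rho,\rho]$ costs a factor $O(m\log\log\rho)$, while a dyadic grid has $(\log\rho)^{\Theta(m)}$ points. The same holds for the nonconvex family in which each entry's rate is a row rate times a column rate, with $m$ rows and columns in total.

## 4 MedianAGD: a parameter-free version of preconditioned acceleration

### 4.1 Algorithm

In this section the oracle returns $f(x)$ and $\nabla f(x)$ exactly. The candidates are the $n=N|\Gamma|$ matrices $Q_\theta=L'P$ with $P\in\mathcal P$ and $L'\in\Gamma$. Let $B_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. If $f$ is $1$-smooth and $1/\hat\kappa$-strongly convex in $|\cdot|_\theta$, then for all $a,b$,
$$B_f(a,b)\ge\max\Big\{\frac{|a-b|_\theta^2}{2\hat\kappa},\ \frac{|\nabla f(a)-\nabla f(b)|_{\theta*}^2}{2}\Big\}.\tag{1}$$

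Let $\mathrm{AGD}(F,y)$ denote Nesterov's method started at $y$ with parameters $\hat L=16$ and $\hat\mu=1/(16\hat\kappa)$. When $F$ has these smoothness and strong convexity constants, $S$ steps multiply the gap by at most $2(1-\sqrt{\hat\mu/\hat L})^S$ (Nesterov, 2004, Section 2.2). We fix $S=O(\sqrt{\hat\kappa}\log\hat\kappa)$ so that, on every such $F$, the gradient norm is multiplied by at most $\zeta=10^{-5}\hat\kappa^{-3/2}$.

**Algorithm 2 (MedianAGD).** Input: $\mathcal P$, $\varepsilon$, $\rho$. Set $y=0$. For $\hat\kappa=4,16,64,\dots$, reset $w_\theta=1/n$ and run
$$\Big\lceil200\big(\log n+\lceil\log(1/\varepsilon)/\log\hat\kappa\rceil\big)\Big\rceil$$
epochs, moving to the next $\hat\kappa$ early if all weights vanish. An epoch has five steps.

1. Pass to the median coordinates of Lemma E.1 with $\alpha=1/2$.
2. Apply Lemma E.2 to $M_\theta=Q_\theta^{-1}$ to get numbers $t_\theta$. Let $H=\{\theta:t_\theta>10^5\hat\kappa\}$, and take the unit vector $r$ that the lemma gives for $H$.
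3. Compute and query $y'=\mathrm{AGD}(f,y)$ and $y''=\mathrm{AGD}(f-\langle\nabla f(y)+r,\cdot\rangle,\,y)$.
4. Set $w_\theta=0$ if (1) fails for two points queried in this epoch. Halve $w_\theta$ if $|\nabla f(y')|_{\theta*}\le|\nabla f(y)|_{\theta*}/\hat\kappa$.
5. Replace $y$ by $y'$ if $f(y')<f(y)$.

The first run optimizes. The second run refutes candidates that are much flatter than the median metric in some direction.

### 4.2 Convergence Guarantee

**Theorem 4.1.** Let $\kappa\ge2$ and $\varepsilon\in(0,1)$. Suppose that $f$ is $L$-smooth and $(L/\kappa)$-strongly convex in $\|\cdot\|_P$, for some $P\in\mathcal P$ and $L\in[1/\rho,\rho]$. Then the point $y$ of Algorithm 2 satisfies $f(y)-f^*\le\varepsilon(f(0)-f^*)$ after
$$O\Big(\sqrt\kappa\,\log\frac1\varepsilon+\sqrt\kappa\,\log\kappa\,(\log N+\log\log\rho)\Big)$$
queries.

The algorithm is deterministic. The first term is the optimal complexity when $P$, $L$ and $\kappa$ are known, and the second does not depend on $\varepsilon$.

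## 5 Lower Bounds

Both bounds hold for all randomized algorithms, with an oracle that returns the exact value and an exact subgradient. The families are fixed in advance and consist of diagonal matrices in dimension $d=N$.

**Theorem 5.1.** Let $T\ge1$ and $CT^{12}\le N\le e^T$. There is a family of size $N$ with the following property. For every algorithm making $T$ queries, some problem satisfies Assumption 3.2 with $G=D=4$, and yet, with probability at least $0.9$,
$$f(\hat x)-f^*\ \ge\ f(0)-f^*=\frac12\sqrt{\frac{\log N}{T+1}}.$$

Hence, for these $N$ and constant $\rho$ and $\delta$, the worst-case complexity is $\Theta((GD/\varepsilon)^2\log N)$.

**Theorem 5.2.** Let $N\ge10(T+1)$. There is a family of size $N$ with the following property. For every algorithm making $T$ queries, some convex problem and some member $P$ satisfy $\|\nabla f\|_{P^{-1}}\le3$ and $\|x^*\|_P=1$, and yet $f(\hat x)-f^*\ge1$ with probability at least $0.9$.

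The tuned method has error at most $3/\sqrt T$ on this problem. So the sublevel-set radius in Assumption 3.2 cannot be weakened to the distance to a minimizer.

## 6 Conclusion

In stochastic convex optimization, an arbitrary family of $N$ preconditioners can be tuned within a single run, at the cost of a factor $\log N$ in gradient queries. This factor is optimal for large families. For smooth strongly convex objectives the cost is additive, and acceleration is preserved.

# Appendix

## A Related Work

**Parameter-free optimization.** Besides the work cited in Section 1, Lawrence et al. (2025) study the sample complexity of tuning and adapt to three norms at once. Zhao et al. (2026) develop parameter-free grid search.

**Competing with the best preconditioner.** Kunstner et al. (2023) match the best diagonally preconditioned gradient descent up to a factor $\sqrt{2d}$. Gao et al. (2024) learn a preconditioner from a convex set by online learning. Jambulapati et al. (2023) treat quadratics and cones generated by a dictionary of matrices. The preprint *The Radiant Dissent of Gradient Descent Methods* (2026) combines the rates of several geometries for smooth convex objectives.

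**Sources of the tools.** The median metric is the log-determinant barycenter of Chebbi and Moakher (2012). Lemma E.2 is a finite-dimensional change of density in the spirit of Maurey (1974). The weight updates follow Littlestone and Warmuth (1994) and Cesa-Bianchi et al. (2007). Sharing one gradient among many learners appears in van Erven and Koolen (2016). Neutralizing bets by a fixed point is the idea of defensive forecasting (Vovk et al., 2005). Theorem 5.1 reveals a maximum one piece at a time, as in Nemirovski and Yudin (1983). The main new ingredient is Lemma 3.1.

## B Proof of Theorem 3.3

### B.1 Proof of Lemma 3.1

The statement is invariant under linear changes of coordinates, so we use those of Lemma E.1 with $\alpha=1/40$. Markov's inequality and the bound $\min\{1,\sigma z\}\ge\sigma\min\{1,z\}$, for $\sigma\in[0,1]$ and $z\ge0$, give
$$\Pr_\theta\big[\,|x|_\theta<\|x\|/2\,\big]\le\tfrac1{20},\qquad \mathbb E_\theta\min\{1,|g|_{\theta*}^2\}\ge\tfrac1{40}\min\{1,\|g\|^2\}\tag{2}$$
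for all $x$ and $g$.

**Shrinking the proposals.** Let $\Lambda=7000$ and $u_\theta=v_\theta/\gamma_\theta$. Apply Lemma E.2 to $M_\theta=\Lambda^2I+u_\theta u_\theta^\top$. Then $t_\theta=\Lambda^2+u_\theta^\top Zu_\theta$ and $\mathbb E_\theta[u_\theta u_\theta^\top/t_\theta]\preceq I$. We choose a set $A$ of weight at least $1/5$ and numbers $c_\theta\in(0,1]$ on it.

*Case 1: $\Pr_\theta[t_\theta\le2\Lambda^2]\ge1/2$.* Take $A=\{t_\theta\le2\Lambda^2\}$ and $c_\theta=1$.

*Case 2: otherwise.* Take $c_\theta=\Lambda/\sqrt{t_\theta}$ and draw $z\sim\mathcal N(0,Z)$. If $t_\theta>2\Lambda^2$, then $c_\theta\langle z,u_\theta\rangle$ is a centered Gaussian with variance at least $\Lambda^2/2$. It exceeds $\Lambda/10$ with probability at least $0.44$, while $\|z\|>5$ with probability at most $0.04$. Averaging over $\theta$ and setting $r=z/5$, we find a vector $r$ with $\|r\|\le1$ and a set $A$ of weight at least $1/5$ such that
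$$c_\theta\langle r,u_\theta\rangle\ge\Lambda/50\qquad(\theta\in A).\tag{3}$$

In both cases,
$$\mathbb E_\theta\big[\mathbf 1_A\,c_\theta^2u_\theta u_\theta^\top\big]\preceq2\Lambda^2I.\tag{4}$$

**The query point.** Off $A$, let $a_\theta=p_\theta=q_\theta=0$. On $A$, define continuous functions of $x$ by
$$a_\theta=\frac1{\gamma_\theta+|x|_\theta+\|x\|},\qquad p_\theta=a_\theta c_\theta,\qquad q_\theta=a_\theta\max\Big\{c_\theta,\ \min\Big\{1,\frac{|x|_\theta}{\gamma_\theta}-1\Big\}\Big\}.$$
Property (a) holds for every $x$. The map $x\mapsto\mathbb E_\theta[p_\theta v_\theta]/\mathbb E_\theta[q_\theta]$ is continuous, with values in the convex hull of $0$ and the $v_\theta$. By Brouwer's theorem it has a fixed point $x$, and there $\mathbb E_\theta b_\theta=0$.

**Property (b).** Let $A'=\{\theta\in A:|x|_\theta\ge\|x\|/2\}$. By (2), its weight is at least $3/20$. Every $\theta\in A'$ with $q_\theta=a_\theta$ has $\beta_\theta\ge1/4$. In Case 1 this covers all of $A'$.

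In Case 2, take the inner product of $\mathbb E_\theta b_\theta=0$ with $r$. By (3),
$$1\ge\mathbb E_\theta[q_\theta]\,\|x\|\ge\frac\Lambda{50}\,\mathbb E_\theta[a_\theta\gamma_\theta].$$
Every $\theta\in A'$ with $|x|_\theta<2\gamma_\theta$ has $a_\theta\gamma_\theta\ge1/7$, so these candidates have weight at most $350/\Lambda=1/20$. The rest of $A'$ has weight at least $1/10$ and satisfies $q_\theta=a_\theta$. This proves (b).

**Property (c).** Since $q_\theta\|x\|\le1$ and $a_\theta\gamma_\theta\le1$, (4) gives $\mathbb E_\theta\langle g,b_\theta\rangle^2\le(2+4\Lambda^2)\|g\|^2$. Write $\ell$ for the left side of (c), and let $\bar\omega=\mathbb E_\theta\min\{1,|g|_{\theta*}^2\}$. Because $\mathbb E_\theta b_\theta=0$,
$$\ell=-\mathbb E_\theta\big[\langle g,b_\theta\rangle\mathbf 1\{|g|_{\theta*}>1\}\big]\le\bar\omega+\tfrac14\mathbb E_\theta\langle g,b_\theta\rangle^2\le\bar\omega+(1+\Lambda^2)\|g\|^2.$$
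The points $v_\theta$ in Lemma 3.1 are understood to lie in the candidates' balls, $|v_\theta|_\theta\le\gamma_\theta$, as they do throughout Algorithm 1. By (a) we then have $|b_\theta|_\theta\le1$, so also $\ell\le1$. With (2), the two bounds give
$$\ell\le\bar\omega+(1+\Lambda^2)\min\{1,\|g\|^2\}\le41(1+\Lambda^2)\,\bar\omega\le C_0\,\bar\omega.\qquad\square$$

Conditions (a)–(c) are semialgebraic, so the choices in Algorithm 1 can be made measurably.

### B.2 Proof of the theorem

**Step 1: a correct candidate.** Choose $G'\in\Gamma\cap[G,2G]$ and $D'\in\Gamma\cap[3D,6D]$. Fix $\theta=(P,G',D')$, drop it from the notation, and index its variables by time. Put $\varepsilon_0=K\eta\gamma$. We have $\gamma\le12GD$ and $h=O(\log N+\log\log\rho+\log^2(2/\delta))$. So for large enough $C$, the condition on $T$ gives $3\varepsilon_0\le\varepsilon$.

Suppose $f(x)\le f(0)+\varepsilon$. Since $\varepsilon\le f(0)-f^*$, convexity gives $f((x+x^*)/2)\le f(0)$, and so $\|x\|_P\le3D$. By continuity, $f\ge f(0)+\varepsilon$ on the sphere $|x|=\gamma$. Convexity along rays then yields
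$$f(x)-f(0)\ge K\eta|x|\qquad\text{whenever }|x|\ge\gamma.\tag{5}$$
Also $|x^*|\le\gamma$ and $\mathbb E|\mathcal G(x)|_*^2\le1$. Thus $f$ is $1$-Lipschitz in $|\cdot|$, and (5) forces $K\eta\le1$. In particular, the algorithm does not stop in its first step. Call $t$ *good* if $f(x_t)-f^*\le\varepsilon_0$.

**Step 2: the weights.** All scores satisfy $|s_\theta|\le C_0+2\le2C_0$, so the weights stay positive. Lemma 3.1(b), together with (c) applied to $\eta g_t$, gives $\mathbb E_\theta s_\theta\le-K\eta^2/40$. Since $\eta^2T=h$, the final total weight is at most $\exp(-Kh/(160C_0))$. Compare it with the weight of our candidate, using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$:
$$\sum_t\Big(s_t-\frac{s_t^2}{4C_0}\Big)\le4C_0\log n-\frac{Kh}{40}.$$
Moreover, $\langle\xi_t,b_t\rangle^2\le\omega_t\le1$ and $K\eta^2\le1$, so
$$\frac{s_t^2}{4C_0}\le\frac{3(\omega_t+C_0^2\omega_t+K\eta^2)}{4C_0}\le C_0\omega_t+\frac{K\eta^2}{80}.$$
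Therefore
$$\sum_t\big(\langle\xi_t,b_t\rangle-2C_0\omega_t-K\eta^2\beta_t\big)\le4C_0\log n-\frac{Kh}{80}.\tag{6}$$

**Step 3: replacing $v_t$ by $x^*$.** The projected step satisfies
$$|v_{t+1}-x^*|^2\le|v_t-x^*|^2-2\gamma^2p_t\langle\xi_t,v_t-x^*\rangle+\gamma^4p_t^2\omega_t.$$
As $\gamma p_t\le1$, summing gives $\sum_tp_t\langle\xi_t,v_t-x^*\rangle\le\frac12+\frac12\sum_t\omega_t$. Define
$$b_t^*=q_tx_t-p_tx^*,\qquad X_t=\langle\xi_t,b_t^*\rangle-3C_0\omega_t.$$
Then $|b_t^*|\le1$, and (6) implies
$$\sum_t(X_t-K\eta^2\beta_t)\le\tfrac12+4C_0\log n-\frac{Kh}{80}.\tag{7}$$

**Step 4: many iterates are good.** By convexity,
$$\langle\nabla f(x_t),b_t^*\rangle\ge p_t\big(f(x_t)-f^*\big)+(q_t-p_t)\big(f(x_t)-f(0)\big).$$
If $q_t>p_t$, then $|x_t|>\gamma$. By (5), the second term is therefore always at least $(q_t-p_t)K\eta\max\{\gamma,|x_t|\}$. If $t$ is not good, then also $f(x_t)-f^*\ge K\eta\max\{\gamma,|x_t|\}$. So the right side is nonnegative, and it is at least $K\eta\beta_t$ unless $t$ is good.

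Let $\mathbb E_t$ denote expectation given the history before $g_t$. Then $\mathbb E_t\omega_t\le\eta^2$, and the truncation bias is at most
$$\mathbb E_t\big[|\eta g_t|_*\mathbf 1\{|\eta g_t|_*>1\}\big]\le\eta^2.$$
Since $\beta_t\le1$, it follows that
$$\mathbb E_tX_t\ge K\eta^2\beta_t-K\eta^2\mathbf 1\{t\text{ good}\}-4C_0\eta^2.\tag{8}$$

We also have $|X_t|\le4C_0$ and $\mathbb E_tX_t^2\le20C_0^2\eta^2$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives
$$\mathbb E_t\exp\Big(\frac{\mathbb E_tX_t-X_t}{4C_0}\Big)\le e^{2\eta^2}.$$
Iterate this bound and apply Markov's inequality. With probability at least $1-\delta/3$,
$$\sum_tX_t\ge\sum_t\mathbb E_tX_t-8C_0h-4C_0\log(3/\delta).$$
Combine this with (7), (8) and $\log n+\log(3/\delta)\le h$:
$$K\eta^2\cdot\#\{\text{good }t\}\ge\frac{Kh}{80}-17C_0h\ge\frac{Kh}{160}.$$
Thus at least $T/160$ iterates are good.

**Step 5: selection.** The $k$ draws miss all good iterates with probability at most $\delta/3$. For fixed $x$, the variable $\langle\mathcal G(Ux),x\rangle$ has mean $f(x)-f(0)$ and variance at most $|x|^2$. Each average uses at least $1/(2\eta^2)$ samples, so by Chebyshev's inequality it has error at most $3\eta|x|$ with probability at least $3/4$. By Hoeffding's inequality, all $k$ medians have this accuracy, except with probability $ke^{-J/8}\le\delta/3$.

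By (5), $3\eta|x|\le\frac14(\varepsilon_0+f(x)-f^*)$ for every $x$. Comparing $\hat x$ with a good drawn point gives
$$\tfrac34\big(f(\hat x)-f^*\big)-\tfrac14\varepsilon_0\le\tfrac32\varepsilon_0.$$
Hence $f(\hat x)-f^*\le3\varepsilon_0\le\varepsilon$. $\square$

## C Proof of Theorem 4.1

We first show that every epoch removes at least $1/200$ of the total weight.

A $[0,1]$-valued variable with mean $1/2$ is at least $1/4$ with probability at least $1/3$. So Lemma E.1 gives, for all $x$ and $g$,
$$\Pr_\theta\big[|x|_\theta\ge\|x\|/2\big]\ge\tfrac13,\qquad \Pr_\theta\big[|g|_{\theta*}\ge\|g\|/2\big]\ge\tfrac13.\tag{9}$$
Lemma E.2 and Markov's inequality give
$$\Pr_\theta\big[|g|_{\theta*}^2>10^3t_\theta\|g\|^2\big]\le10^{-3}.\tag{10}$$

We may assume that less than $1/3$ of the weight is set to zero. For two queried points $a,b$, write $\Delta x=a-b$ and $\Delta g=\nabla f(a)-\nabla f(b)$. By (1) and (9),
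$$B_f(a,b)\ge\max\Big\{\frac{\|\Delta x\|^2}{8\hat\kappa},\frac{\|\Delta g\|^2}8\Big\}\ge\hat\mu\|\Delta x\|^2+\frac{\|\Delta g\|^2}{\hat L}.$$
Taylor et al. (2017, Theorem 4) prove that a finite set of values and gradients comes from an $\hat L$-smooth, $\hat\mu$-strongly convex function if and only if all pairs satisfy
$$B_f(a,b)\ge\frac{\|\Delta g\|^2/\hat L+\hat\mu\|\Delta x\|^2-2(\hat\mu/\hat L)\langle\Delta g,\Delta x\rangle}{2(1-\hat\mu/\hat L)}.$$
This holds here, since $\langle\Delta g,\Delta x\rangle\ge0$ and $\hat\mu/\hat L\le1/2$. Both runs therefore coincide with runs in which $f$ is replaced by such a function. With $\bar g=\nabla f(y'')-\nabla f(y)$, we get
$$\|\nabla f(y')\|\le\zeta\|\nabla f(y)\|,\qquad \|\bar g-r\|\le\zeta,\qquad B_f(y'',y)\le\frac{\|\bar g\|^2}{\hat\mu}\le64\hat\kappa.$$

*Case 1: $\Pr_\theta[H]\ge1/6$.* By the choice of $r$ and by (10), a subset of $H$ of weight at least $1/144-10^{-3}>1/200$ satisfies
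$$|r|_{\theta*}^2\ge t_\theta/48,\qquad |\bar g-r|_{\theta*}^2\le10^3\zeta^2t_\theta\le t_\theta/192.$$
These candidates have $|\bar g|_{\theta*}^2\ge t_\theta/192>500\hat\kappa$. They violate (1) and lose all their weight.

*Case 2: $\Pr_\theta[H]<1/6$.* By (9) and (10), candidates of weight at least $1/3-1/6-10^{-3}>1/7$ satisfy
$$|\nabla f(y')|_{\theta*}^2\le10^8\hat\kappa\zeta^2\|\nabla f(y)\|^2\le4\cdot10^8\hat\kappa\zeta^2|\nabla f(y)|_{\theta*}^2\le\hat\kappa^{-2}|\nabla f(y)|_{\theta*}^2.$$
They lose at least half their weight. This proves the claim.

Now take the first guess $\hat\kappa\ge2\kappa$, so that $\hat\kappa\le8\kappa$. The candidate $Q_\theta=L'P$ with $L'\in[L,2L]$ always satisfies (1). Whenever its weight is halved,
$$f(y')-f^*\le\frac{\hat\kappa}2|\nabla f(y')|_{\theta*}^2\le\frac{|\nabla f(y)|_{\theta*}^2}{2\hat\kappa}\le\frac{f(y)-f^*}{\hat\kappa}.$$
If this happens $j$ times in $E$ epochs, then $2^{-j}/n\le e^{-E/200}$. For the prescribed $E$, this forces $j\ge\log(1/\varepsilon)/\log\hat\kappa$. Since $f(y)$ never increases, the required accuracy is reached.

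Each guess costs $O(\sqrt{\hat\kappa}(\log(1/\varepsilon)+\log\hat\kappa\log n))$ queries, and these costs sum geometrically. $\square$

## D Proofs of the lower bounds

Write $x_{-\theta}$ for $x$ with coordinate $\theta$ deleted, and $\mathbf 1$ for the all-ones vector. Both proofs use a random problem. By averaging, it suffices to treat deterministic algorithms.

### D.1 Proof of Theorem 5.1

Let $P_\theta$, for $\theta\in\{1,\dots,N\}$, be the identity with its $\theta$-th diagonal entry replaced by $1/N$. Put
$$m=T+1,\quad p=\frac{\log N}{4m},\quad \varepsilon=\sqrt p,\quad k=\lceil256m^4\log(200m^2)\rceil,\quad \lambda_t=\Big(1+\frac1m\Big)^{m+1-t}.$$
Then $1/(4m)\le p\le1/4$, and $1\le\lambda_t\le e$ for $1\le t\le m+1$.

**The problem.** Let $\tau_1,\dots,\tau_N$ be independent geometric variables on $\{1,2,\dots\}$ with parameter $p$. Let $c_{t,i}$ equal $p$, $1$ or $0$ according as $\tau_i<t$, $\tau_i=t$ or $\tau_i>t$. For $t\le m$ and sets $I$ of $k$ coordinates, define
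$$V_{t,I}(x)=2\sum_{i\in I}x_i^2+\sum_{i\notin I}c_{t,i}x_i^2,\qquad V_t=\max_IV_{t,I}.$$
Draw $\theta$ uniformly from $A=\{i:\tau_i>m\}$. If $A$ is empty, use any fixed problem of the form below; this event is counted as a failure later. Set
$$W(x)=\max\Big\{\max_{t\le m,\ I\not\ni\theta}\sqrt{\lambda_tV_{t,I}(x)},\ \varepsilon\|x_{-\theta}\|\Big\},\qquad f(x)=W(x)+\varepsilon\Big|\frac{\langle\mathbf 1,x\rangle}{\sqrt N}-1\Big|.$$
For $W$, the oracle returns the gradient of the first maximal piece in a fixed order, or $0$ if $W(x)=0$. For the second term it uses a fixed rule.

The function $W$ is a seminorm that does not depend on $x_\theta$, and
$$\varepsilon\|x_{-\theta}\|\le W(x)\le\sqrt{2e}\,\|x_{-\theta}\|.$$
So $f$ is convex, $f(0)=\varepsilon$, and $f^*=f(\sqrt Ne_\theta)=0$. Its subgradients have $P_\theta^{-1}$-norm at most $\sqrt{2e}+\sqrt2\varepsilon\le4$. If $f(x)\le\varepsilon$, then $\|x_{-\theta}\|\le1$ and $|x_\theta|\le3\sqrt N$, so $\|x\|_{P_\theta}\le4$. Assumption 3.2 holds as claimed.

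**A simulated run.** Treat the output as query $m$. Answer the $t$-th query as if $W$ were $\max_{s\le t,\,I}\sqrt{\lambda_sV_{s,I}}$, with all sets $I$ allowed. Let $x_t$ be the queries in this run and $I_t$ the selected sets. The run does not use $\theta$, and $x_t$ is determined by $\mathcal F_{t-1}=\sigma(\min\{\tau_i,t\}:i\le N)$.

Condition on $\mathcal F_{t-1}$, suppose $x=x_t\ne0$, and let $t\le s\le m$. The coefficients $c_{s,i}$ are independent across $i$ and have mean $p$. If $\tau_i<t$, then $c_{s,i}=p$. Otherwise $c_{t,i}$ is Bernoulli$(p)$, and the law of $c_{s,i}$ is a mixture of Bernoulli$(p)$ and the constant $p$. For every $s$, $V_s(x)$ is the same convex function of the coefficient vector. Jensen's inequality, applied one coordinate at a time, gives
$$p\|x\|^2\le\mathbb E\,V_s(x)\le\mathbb E\,V_t(x)=:\nu.$$

Next we bound the fluctuations. An optimal $I$ consists of $k$ indices with the largest values of $(2-c_{s,i})x_i^2$, and these values lie in $[x_i^2,2x_i^2]$. Let $z$ be the $(k+1)$-th largest of the $x_i^2$. A coordinate with $x_i^2>2z$ belongs to every optimal $I$, whatever the coefficients, so its coefficient does not affect $V_s$. Any other coefficient changes $V_s$ by at most $x_i^2\le2\|x\|^2/k$. The squares of these bounds sum to at most $2\|x\|^4/k$. By McDiarmid's inequality,
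$$\Pr\Big[|V_s(x)-\mathbb EV_s(x)|>\frac{p\|x\|^2}{4m}\Big]\le2\exp\Big(-\frac{kp^2}{16m^2}\Big)\le\frac1{100m^2}.$$
With probability at least $0.99$, no such deviation occurs for any pair $t\le s$. Then, whenever $x_t\neq0$,
$$\lambda_tV_t(x_t)\ge\lambda_t\Big(1-\frac1{4m}\Big)\nu>\lambda_{t+1}\Big(1+\frac1{4m}\Big)\nu\ge\max\Big\{\max_{s>t}\lambda_sV_s(x_t),\ p\|x_t\|^2\Big\}.\tag{11}$$

**The real run.** The size of $A$ is binomial with mean $N(1-p)^m\ge Ne^{-2pm}=\sqrt N$. By Chebyshev's inequality, $|A|\ge\sqrt N/2$ except with probability $4/\sqrt N$. Given such an $A$, we have $\theta\in\bigcup_tI_t$ with probability at most $2mk/\sqrt N$. Both probabilities are below $0.01$ when $C$ is large.

Outside these failure events, the selected simulated piece is a piece of $W$, and by (11) it is the first maximal one. Queries at $0$ receive the same answer in any case. By induction, the real and simulated runs coincide. Finally, (11) gives $W(x_m)\ge\varepsilon\|x_m\|$, so
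$$f(x_m)\ge\varepsilon\|x_m\|+\varepsilon(1-\|x_m\|)=\varepsilon.\qquad\square$$

### D.2 Proof of Theorem 5.2

Let $P_\theta$ be the identity with its $\theta$-th diagonal entry replaced by $N^{-2}$. For uniform $\theta$, let
$$f_\theta(x)=\|x_{-\theta}\|_\infty+|\langle\mathbf 1,x\rangle/N-1|,$$
with ties in the maximum broken by the smallest index. The minimum is $0$, attained at $x^*=Ne_\theta$, and $\|x^*\|_{P_\theta}=1$. Subgradients have $P_\theta^{-1}$-norm at most $1+\sqrt2$.

Run the algorithm on $\|x\|_\infty+|\langle\mathbf 1,x\rangle/N-1|$, which is at least $1$ everywhere. Its queries and output select at most $T+1$ maximal coordinates. With probability at least $0.9$, $\theta$ is none of them. In that case the run on $f_\theta$ is identical, and $f_\theta(\hat x)\ge1$. $\square$

## E Auxiliary lemmas

A change of coordinates $x\mapsto X^{1/2}x$ acts on gradients by $g\mapsto X^{-1/2}g$ and on candidates by $Q_\theta\mapsto X^{-1/2}Q_\theta X^{-1/2}$. It preserves $\langle g,x\rangle$, $|x|_\theta$ and $|g|_{\theta*}$.

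**Lemma E.1 (median metric).** Given finitely many weighted matrices $Q_\theta\succ0$ and $\alpha\in(0,1)$, there are coordinates with the following property. For every unit vector $u$, there are $\sigma_\theta\in[0,1]$ such that
$$\mathbb E_\theta\sigma_\theta=\alpha,\qquad |u|_\theta^2\ge1-\sigma_\theta,\qquad |u|_{\theta*}^2\ge\sigma_\theta.$$

*Proof.* For $X\succ0$, let $\Phi(X)=\mathbb E_\theta\log\det(X+Q_\theta)-\alpha\log\det X$. Choose $c>0$ with $Q_\theta\succeq cI$ for all $\theta$. In terms of the eigenvalues $\lambda_i$ of $X$,
$$\Phi(X)\ge\sum_i\big(\log(\lambda_i+c)-\alpha\log\lambda_i\big).$$
Each summand is bounded below and tends to infinity as $\lambda_i\to0$ or $\lambda_i\to\infty$. So $\Phi$ has a minimizer, which satisfies $\mathbb E_\theta(X+Q_\theta)^{-1}=\alpha X^{-1}$.

In the coordinates given by $X$, the matrices $R_\theta=(I+Q_\theta)^{-1}$ have mean $\alpha I$. They satisfy $0\preceq R_\theta\preceq I$, $I-R_\theta\preceq Q_\theta$ and $R_\theta\preceq Q_\theta^{-1}$. Take $\sigma_\theta=u^\top R_\theta u$. $\square$

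**Lemma E.2 (change of density).** Given finitely many weighted matrices $M_\theta\succ0$, there is $Z\succeq0$ with $\operatorname{tr}Z=1$ such that the numbers $t_\theta=\operatorname{tr}(ZM_\theta)$ satisfy
$$\mathbb E_\theta[M_\theta/t_\theta]\preceq I.$$
Moreover, for every set $H$ there is a unit vector $r$ with
$$\Pr_\theta\big[\theta\in H,\ r^\top M_\theta r\ge t_\theta/48\big]\ge\Pr_\theta[H]/24.$$

*Proof.* Let $Z$ maximize $\mathbb E_\theta\log\operatorname{tr}(ZM_\theta)$ over positive semidefinite matrices of trace one. For a unit vector $u$, the derivative in the direction $uu^\top-Z$ is nonpositive. This reads $\mathbb E_\theta[u^\top M_\theta u/t_\theta]\le1$.

Now draw $z\sim\mathcal N(0,Z)$. The variable $z^\top M_\theta z$ has mean $t_\theta$ and second moment at most $3t_\theta^2$. By the Paley–Zygmund inequality, it is at least $t_\theta/2$ with probability at least $1/12$. Also $\|z\|^2>24$ with probability at most $1/24$. Average over $\theta\in H$ and take $r=z/\|z\|$. $\square$

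## F Limitations

The algorithms establish query bounds and are not proposed as practical optimizers. They store all candidates, the constants are large, and Lemma 3.1 uses a fixed point that we do not know how to compute efficiently. Theorem 5.1 proves optimality only when $N$ exceeds a fixed power of $T$, and particular families may be easier than their size suggests. We do not prove that the dependence on $\delta$, or the additive term in Theorem 4.1, is optimal.

## References

- A. Attia and T. Koren. How free is parameter-free stochastic optimization? ICML, 2024.
- Y. Carmon and O. Hinder. Making SGD parameter-free. COLT, 2022.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Z. Chebbi and M. Moakher. Means of Hermitian positive-definite matrices based on the log-determinant α-divergence function. *Linear Algebra and its Applications*, 2012.
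- A. Cutkosky. Combining online learning guarantees. COLT, 2019.
- A. Defazio and K. Mishchenko. Learning-rate-free learning by D-adaptation. ICML, 2023.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- T. van Erven and W. Koolen. MetaGrad: multiple learning rates in online learning. NeurIPS, 2016.
- D. Foster, S. Kale, M. Mohri and K. Sridharan. Parameter-free online learning via model selection. NeurIPS, 2017.
- W. Gao, Y.-C. Chu, Y. Ye and M. Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.
- M. Ivgi, O. Hinder and Y. Carmon. DoG is SGD's best friend: a parameter-free dynamic step size schedule. ICML, 2023.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
- A. Khaled and C. Jin. Tuning-free stochastic optimization. ICML, 2024.
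- D. Kingma and J. Ba. Adam: a method for stochastic optimization. ICLR, 2015.
- F. Kunstner, V. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
- J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon and O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- *The Radiant Dissent of Gradient Descent Methods*. arXiv:2612.12891, 2026.
- Y. Tao, Y. Liu, H. Yuan, X. Zhou, Y. Cao and Q. Gu. Towards simple and provable parameter-free adaptive gradient methods. arXiv:2412.19444, 2024.
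- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.
- Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang and P. Zhao. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888, 2026.
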